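# Right for the Wrong Reason: When General Crammer–Singer Losses Are Consistent on Low-Confidence Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crammer–Singer (CS) loss is not calibrated on inputs whose largest class probability is below $1/2$, and recent work restores calibration by abstaining on them. We ask when the trained CS predictor is correct on these inputs anyway. We answer this exactly in a standard type of overparameterized model, in which informative features are joined with Gaussian features of arbitrary covariance. The unmodified CS predictor is Bayes-consistent **if and only if** the covariance satisfies the effective-rank condition for benign overfitting in linear regression. This holds for every distribution with class probabilities bounded away from zero and a positive mass of low-confidence inputs with a unique best class. Regularization plays no role: no choice of its strength, even a data-dependent one, can create or destroy consistency. In the benign case the scores also determine every class probability, which gives a consistent rejector for all abstention costs, including those above $1/2$. The same overfitting invalidates the calibration condition of the logistic additive CS loss, while the hinge version tolerates a constant amount of it.

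## 1 Introduction

A general CS loss applies a convex binary loss to the gap between the score of the label and the best competing score (Crammer & Singer, 2001). When no class has probability at least $1/2$, its conditional risk is minimized by making all scores equal. It is therefore not classification-calibrated (Zhang, 2004; Tewari & Bartlett, 2007). A claim that the CS machine is nevertheless universally consistent was withdrawn in an erratum (Glasmachers, 2010).

One remedy is to abstain on low-confidence inputs. Ramaswamy et al. (2018) did this for the hinge loss. Anonymous (2027) treated general CS losses by adding a rejector, for abstention costs $c<1/2$. In both works every low-confidence input is rejected.

However, a tie at the population level does not say which class a *trained* predictor ranks first. This suggests a question: **when is the CS predictor right on the samples that its rejector is designed to discard?**

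The answer is that it must overfit, and overfit benignly. In a flexible model, each training point pushes down its strongest rival class at its own location. It then pushes on the next rival as well, dividing its effort according to the score gaps. These pushes balance only if the most probable class has the highest score. The resulting lead is of the same order as the influence of a point on its own fit. It is visible at a test point only if the noise spread by all other points is smaller still, and regularization cannot change the order of this ratio.

We prove the following.

- **An exact condition.** The CS predictor is consistent if and only if the feature spectrum is benign in the sense of Bartlett et al. (2020), whatever the regularization (Theorem 5.1). To our knowledge, earlier benign overfitting results do not show that overfitting is *necessary* for a regularized classifier to be consistent.
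- **Abstention at every cost.** In the benign case, the class probabilities are recovered as the stationary distribution of a Markov chain built from the CS scores. This gives excess risk bounds for all $c\in(0,1)$ at once (Theorem 6.1).
- **Consequences for calibrated CS losses.** Under benign overfitting, the hinge additive CS loss keeps the correct rejection threshold over an explicit range of regularization. The logistic version accepts too much (Theorem 7.1).

Appendix A discusses the earlier ideas on which we build.

## 2 Problem Setup

Let $(x,y)$ have a fixed distribution on $\mathcal X\times\{1,\dots,K\}$, where $K\ge3$. Write $\eta_y(x)=p(y\mid x)$ and $\eta^*=\max_y\eta_y$. The general CS loss of a score vector $u\in\mathbb R^K$ is
$$\phi(\Delta_y(u)),\qquad \Delta_y(u)=u_y-\max_{v\ne y}u_v .$$
We take $\phi\ge0$ to be convex, non-increasing and $L$-Lipschitz, with $\phi'(0)<0$. The hinge and logistic losses qualify.

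**Model.** The learner has two groups of features.

- The informative features are the indicators of a partition of $\mathcal X$ into $M_n$ cells. The cell containing $x$ is $A(x)$.
- The remaining features are $z\sim N(0,\Sigma_n)$, independent of $(x,y)$. The covariance has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, which may depend on $n$.

Given $n$ independent samples $(x_i,z_i,y_i)$, the predictor $\hat g(x,z)=b_{A(x)}+Wz$ minimizes
$$C_n\sum_i\phi\big(\Delta_{y_i}(b_{A(x_i)}+Wz_i)\big)+\tfrac12\|W\|_F^2. \tag{1}$$
The parameter $C_n>0$ may be any measurable function of the training data. The predicted label $\hat y$ maximizes $\hat g$, with ties broken uniformly at random.

Cells with fewer than two distinct labels are omitted from (1), and predictions there are arbitrary. Their loss can be driven to its infimum by $b_A$ alone, so they have no effect on $W$. With this convention a minimizer exists, and any measurable choice is allowed.

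**Assumption 2.1.** The following conditions hold throughout.

1. $\eta_y(x)\ge\eta_{\min}>0$ for all $x$ and $y$.
2. The set $S$ of inputs with $\eta^*(x)<1/2$ and a unique most probable class $y^*(x)$ has positive probability.
3. $M_n=o(n)$ and $\beta_n:=\mathbb E\|\eta(x)-\mathbb E[\eta(x)\mid A(x)]\|_1\to0$.

On $[0,1]^d$, dyadic partitions with $M_n\to\infty$ and $M_n=o(n)$ satisfy the third condition for every distribution.

**Target risks.** A rejector $r$ abstains when $r\le0$. The abstention loss is
$$\mathbb I_{\hat y\neq y}\mathbb I_{r>0}+c\,\mathbb I_{r\le0},$$
with risk $R_{0\text{-}1\text{-}c}$ and Bayes risk $R^*_{0\text{-}1\text{-}c}$. Without abstention we write $R_{0\text{-}1}$ and $R^*_{0\text{-}1}$. A method is *consistent* if its excess risk tends to zero in probability.

## 3 Calibration and Benign Spectra

Calibration requires *every* sequence that minimizes the surrogate risk to minimize the target risk. Its failure leaves open the behavior of the particular sequence (1). That behavior turns out to depend on the effective ranks
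$$\rho_k=\frac{T_k}{\lambda_{k+1}},\qquad T_k=\sum_{j>k}\lambda_j,$$
where $\rho_k=0$ if $\lambda_{k+1}=0$.

**Definition 3.1.** The sequence $(\Sigma_n)$ is *benign* if $\rho_{k_n}/n\to\infty$ for some $k_n=o(n)$.

This is equivalent to the condition of Bartlett et al. (2020) under which the variance of minimum-norm least-squares interpolation vanishes (Proposition B.2). It is unchanged by rescaling $\Sigma_n$.

## 4 Class Probabilities from Crammer–Singer Scores

Fix $\tau>0$, which will measure the influence of a training point on its own scores. Define the *force* exerted by label $y$ at scores $u$ as
$$f(u,y)=\operatorname*{argmin}_{h\in\mathbb R^K}\Big\{\phi(\Delta_y(u+\tau h))+\frac\tau2|h|^2\Big\}.$$
This is the negative gradient of the Moreau envelope of the CS loss, so it is $1/\tau$-Lipschitz in $u$.

Let $Q(u)$ be the matrix whose row $y$ is $-f(u,y)$. Let $\theta_y$ be the largest coordinate of $u+\tau f(u,y)$ other than coordinate $y$. The optimality conditions read
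$$Q_{yv}=\frac{(u_v-\theta_y)_+}{\tau}\quad(v\ne y),\qquad a_y:=-Q_{yy}=\sum_{v\ne y}Q_{yv}\in-\partial\phi(u_y+\tau a_y-\theta_y). \tag{2}$$
Thus $Q(u)$ generates a continuous-time Markov chain that moves from each label to its rivals. Let $a_*>0$ be the unique solution of $a_*\in-\partial\phi(\tau a_*)$.

**Proposition 4.1.** *For every $u$, the chain $Q(u)$ has a unique stationary distribution $\pi(u)$. Every class that maximizes $u$ also maximizes $\pi(u)$. For every probability vector $q$,*
$$\|\pi(u)-q\|_1\le\frac{2K}{a_*}\|q^\top Q(u)\|_1 .$$

This is proved in Appendix B. As an example, take the hinge loss, $\tau\le1/2$ and $u=(\tau/3,0,0)$. Label 1 divides its force equally between its rivals. Labels 2 and 3 each direct $2/3$ of their force against class 1. Hence $\pi(u)=(0.4,0.3,0.3)$. The scores approach a tie as $\tau\to0$, but they rank the classes correctly for every positive $\tau$.

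## 5 Consistency Conditions

Our main result characterizes consistency separately for each distribution.

**Theorem 5.1.** *The following statements are equivalent.*

1. *The sequence $(\Sigma_n)$ is benign.*
2. *For every choice of $C_n$, the CS predictor (1) is consistent for the 0-1 loss.*
3. *For some choice of $C_n$ and some $S'\subseteq S$ of positive probability, $\Pr(x\in S',\ \hat y\ne y^*(x))\to0$.*

Appendix D.2 contains the proof. For necessity, we first show that consistency makes the test noise negligible compared with the self-influence of the training points. The dual variables are then essentially determined by the cells and labels. Such dual variables cannot avoid any linear-sized set of Gaussian directions, and this forces the spectrum to be benign. No regularity of the eigenvalues is needed.

**Corollary 5.2.** *Whatever the choice of $C_n$:*

1. *For $\Sigma_n=I_{N_n}$, the CS predictor is consistent if and only if $N_n/n\to\infty$.*
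2. *For a fixed summable spectrum $\lambda_j=j^{-a}\log^{-b}(j+1)$ with $b\ge0$, it is consistent if and only if $a=1$.*

Indeed, $\rho_k=N_n-k$ in the first case. In the second, $\rho_k\asymp k$ when $a>1$ and $\rho_k\asymp k\log k$ when $a=1$.

**Remark 5.3.** With $\Sigma_n=0$, the cross-entropy loss gives the consistent histogram rule, whereas the CS loss is inconsistent. Adding $O(n)$ isotropic noise features does not repair the CS loss. Adding $\omega(n)$ of them does.

## 6 Excess Risk Bounds

The minimal conditional CS risk is constant on $\{\eta^*\le1/2\}$. A rejector that thresholds this risk therefore cannot handle costs above $1/2$. The trained scores carry more information.

**Theorem 6.1.** *Let $(\Sigma_n)$ be benign, with $k_n$ as in Definition 3.1. Define $\pi$ using $\tau=C_nT_{k_n}$, and put*
$$\hat r=\max_y\pi_y(\hat g)-(1-c),\qquad \varepsilon_n=\sqrt{\frac{M_n+k_n}{n}}+\sqrt{\frac n{\rho_{k_n}}}.$$
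*For every choice of $C_n$,*
$$\mathbb E_{x,z}\|\pi(\hat g(x,z))-\eta(x)\|_1\le\beta_n+O_P(\varepsilon_n).$$
*The same bound holds for $R_{0\text{-}1}(\hat g)-R^*_{0\text{-}1}$ and, simultaneously for all $c\in(0,1)$, for $R_{0\text{-}1\text{-}c}(\hat r,\hat g)-R^*_{0\text{-}1\text{-}c}$.*

We prove this in Appendix D.1. The difficulty is that the score gaps can be arbitrarily small, so an ordinary generalization bound cannot determine their signs. We instead use exact ties between rival classes at low-confidence training points. These ties control the leading Gaussian directions at the scale of the gaps themselves. This proof does not use Lipschitz continuity of $\phi$, so it also covers the exponential loss.

**Corollary 6.2.** *Let $c>1/2$ and suppose $\Pr(x\in S,\ \eta^*>1-c)>0$. Some sequence of rejectors makes the CS predictor consistent for the abstention loss if and only if $(\Sigma_n)$ is benign.*

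## 7 Additive Crammer–Singer Losses under Overfitting

The additive CS (ACS) loss of Anonymous (2027) is
$$\phi(\Delta_y(g)-r)+\psi(r),$$
where $\psi\ge0$ is convex and non-increasing, with $\psi'(0)<0$. For $c<1/2$, their calibration conditions are $\psi'(0)=-2c$ for hinge $\phi$ and $\psi'(0)=-2c(1-c)$ for logistic $\phi$.

We substitute this loss into (1) and learn one unpenalized value $r_A$ per cell, jointly with the predictor.

**Theorem 7.1.** *Let $(\Sigma_n)$ be benign, let $c<1/2$, and set $C_n=\tau/T_{k_n}$ for a fixed $\tau>0$.*

1. *The ACS predictor is consistent for the 0-1 loss, including on the inputs it rejects.*
2. *For hinge $\phi$ with $\psi'(0)=-2c$ and $\tau\le1/3$, the predictor and rejector are consistent for the abstention loss.*
3. *For logistic $\phi$ with $\psi'(0)=-2c(1-c)$, there is $\gamma=\gamma(\tau,c,K)>0$ such that*
$$\Pr\big(\eta^*(x)\ge1-c-\gamma,\ r_{A(x)}\le0\big)\to0.$$
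*The pair is therefore inconsistent whenever $\Pr(1-c-\gamma\le\eta^*<1-c)>0$.*

See Appendix D.3 for the proof. The ACS rejector thresholds the mean force in a cell. Moderate overfitting leaves this mean unchanged for the hinge loss and strictly lowers it for the logistic loss.

## 8 Conclusion

In the model studied here, the correctness of a CS predictor on low-confidence inputs is decided by the spectrum of its features alone. Benign overfitting makes the uncalibrated loss consistent, and it can make a calibrated loss inconsistent. Our results are theoretical, and they assume independent Gaussian features and a piecewise constant informative part. We do not know whether the same characterization holds for general kernels.

## A Detailed Related Work

Population analyses of max-margin losses include Nowak-Vila et al. (2022) and Fei & Luo (2026). The former express the minimal risk as a transport problem with equal marginals, which is the population form of our balance condition. Wu et al. (2004) obtain class probabilities as a stationary distribution when combining pairwise classifiers.

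Models that join informative features with high-dimensional noise appear in Zhou et al. (2020) and Shamir (2022). It is known that such features change the effective loss. Shamir shows that the binary hard-margin predictor asymptotically minimizes a weighted squared hinge loss. Zhou et al. (2022) develop a general theory based on Moreau envelopes. Haas et al. (2023) obtain benign overfitting in regression from spiky kernels.

The closest multi-class work is Wang et al. (2021). They give sufficient conditions for the hard-margin multi-class SVM to coincide with least-squares interpolation, and derive error bounds from this. Theorem 5.1 covers general CS losses at every regularization strength, including those far from interpolation, and supplies the converse.

## B Useful Propositions

Parts (ii) and (iii) of the next result give Proposition 4.1.

**Proposition B.1.** *Let $t$ maximize $u$, and put $\kappa=\min_{y\ne t}a_y$.*

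*(i) If $y\ne w$ and $u_y\le u_w$, then $a_y\ge a_w$ and $Q_{yw}\ge Q_{wy}$. Also $Q_{vw}\ge Q_{vy}$ for $v\notin\{y,w\}$.*

*(ii) If $\kappa>0$, the stationary distribution $\pi$ is unique, $\pi_t=\max_y\pi_y$, and $\|\pi-q\|_1\le(K/\kappa)\|q^\top Q\|_1$ for every probability vector $q$.*

*(iii) $a_t\le a_*$ and $\kappa\ge a_*/2$.*

*(iv) Let $q$ be stationary. Then $\sum_yq_ya_y\le Ka_t$. Suppose also that $\delta\le q_y\le1/2-\delta$ for all $y$. Join classes $v,w$ whenever some witness $y\notin\{v,w\}$ has $\min(Q_{yv},Q_{yw})\ge\delta\kappa/K$. The resulting graph is connected.*

*Parts (i), (ii) and (iv) remain valid for the shifted loss $\phi(\cdot-r)$. So does the lower bound in (iii) when $r\ge0$.*

*Proof.* (i) The last claim is immediate from (2).

Suppose $a_y<a_w$. The non-increasing function $\theta\mapsto\sum_{v\ne y}(u_v-\theta)_+$ dominates the corresponding function for $w$, so $\theta_y>\theta_w$. The argument of $\partial\phi$ in (2) is then strictly smaller for $y$ than for $w$. Convexity gives $a_y\ge a_w$, a contradiction.

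Next suppose $Q_{yw}<Q_{wy}$. Again $\theta_y>\theta_w$, so $Q_{yv}\le Q_{wv}$ for all other $v$. Summing gives $a_y<a_w$, which we have excluded.

(ii) By (i), $Q_{yt}\ge a_y/(K-1)\ge\kappa/K$ for $y\ne t$. For large $\Lambda$, the matrix $I+Q/\Lambda$ is stochastic and every entry of its column $t$ is at least $\kappa/(K\Lambda)$. It therefore contracts zero-sum row vectors in $\ell_1$ by the factor $1-\kappa/(K\Lambda)$. Hence $\|h^\top Q\|_1\ge(\kappa/K)\|h\|_1$ for zero-sum $h$. This gives uniqueness and the stated bound.

For $y\neq t$, part (i) also gives
$$0=(\pi^\top Q)_t-(\pi^\top Q)_y\ge\pi_y(Q_{yt}+a_y)-\pi_t(Q_{ty}+a_t)\ge(\pi_y-\pi_t)(Q_{yt}+a_y).$$
Thus $\pi_y\le\pi_t$.

(iii) Since $\theta_t\le u_t$, the argument of $\partial\phi$ for label $t$ is at least $\tau a_t$. So $a_t>a_*$ would imply $a_t\le a_*$. For $y\ne t$ we have $\theta_y\ge u_t-\tau a_y$, so the argument is at most $2\tau a_y$. So $a_y<a_*/2$ would imply $a_y\ge a_*$. A shift $r\ge0$ only lowers the argument.

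(iv) Balance at $t$ gives
$$q_ta_t=\sum_{y\ne t}q_yQ_{yt}\ge\frac1{K-1}\sum_{y\ne t}q_ya_y,$$
which is the first claim.

Relabel the classes so that $t=1$ and $u_1\ge\dots\ge u_K$. For $v\ge3$, balance at $v$ gives some $y\ne v$ with $Q_{yv}\ge\delta\kappa$. By (i), $v$ is adjacent to a class in $\{1,2\}\setminus\{y\}$.

It remains to join 1 and 2. Balance at 1 gives
$$\sum_{y\ge2}q_y\sum_{v\ge2,\,v\ne y}Q_{yv}=\sum_{y\ge2}q_ya_y-q_1a_1\ge(1-2q_1)a_2\ge2\delta\kappa.$$
So $Q_{yv}\ge\delta\kappa/K$ for some distinct $y,v\ge2$. If $y\ge3$, then $Q_{y1}\ge Q_{y2}\ge Q_{yv}$. If $y=2$, then $Q_{v1}\ge Q_{v2}\ge Q_{2v}$. In both cases 1 and 2 are adjacent. ∎

Bartlett et al. (2020) use $\bar\rho_k=T_k^2/\sum_{j>k}\lambda_j^2$ and $k^*=\min\{k:\rho_k\ge b_0n\}$, for a constant $b_0>0$.

**Proposition B.2.** *The sequence $(\Sigma_n)$ is benign if and only if $k^*/n\to0$ and $n/\bar\rho_{k^*}\to0$.*

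*Proof.* If it is benign, then eventually $k^*\le k_n$. Splitting the sum of squares at $k_n$ gives
$$1/\bar\rho_{k^*}\le k_n/(b_0n)^2+1/\rho_{k_n}=o(1/n).$$
Conversely, put $\bar\rho=\bar\rho_{k^*}$ and $l=\lceil n\sqrt{n/\bar\rho}\,\rceil=o(n)$. Then $\lambda_{k^*+l+1}\le T_{k^*}/\sqrt{l\bar\rho}$, and Cauchy–Schwarz gives $T_{k^*+l}\ge T_{k^*}(1-\sqrt{l/\bar\rho})$. Hence $\rho_{k^*+l}/n\ge(1-o(1))(\bar\rho/n)^{1/4}\to\infty$. ∎

## C Useful Lemmas

Matrix norms are Frobenius norms unless marked otherwise. "With high probability" means with probability tending to one.

We absorb $C_n$ into the eigenvalues, so that $C_n=1$. All concentration events below are invariant under a common rescaling of the eigenvalues. This step is therefore valid when $C_n$ depends on the data.

### C.1 Cells

Let $n_A$ and $n_{A,y}$ be the cell and cell-label counts. Put $\hat\eta_{A,y}=n_{A,y}/n_A$, taking a point mass if $A$ is empty. Call $A$ *regular* if $\hat\eta_{A,y}\ge\eta_{\min}/2$ and $n_{A,y}\ge2$ for all $y$. For $0<\delta\le\eta_{\min}/2$, call a regular cell *$\delta$-low* if $\max_y\hat\eta_{A,y}\le1/2-\delta$.

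**Lemma C.1.** *Both $\sum_A|n_A/n-\Pr(A)|$ and the total probability of non-regular cells are $O_P(\sqrt{M_n/n})$. Moreover,*
$$\mathbb E_x\|\hat\eta_{A(x)}-\eta(x)\|_1\le\beta_n+O_P(\sqrt{M_n/n}).$$
*In particular, the $\delta$-low cells cover $\{\eta^*\le1/2-2\delta\}$ up to probability $o_P(1)$.*

*Proof.* The binomial variance and Cauchy–Schwarz give
$$\mathbb E\sum_{A,y}|n_{A,y}/n-\Pr(A,y)|\le\sqrt{KM_n/n}.$$
This bounds the first sum. By the triangle inequality it also gives
$$\sum_A\Pr(A)\,\|\hat\eta_A-\mathbb E[\eta\mid A]\|_1=O_P(\sqrt{M_n/n}).$$
Markov's inequality now handles cells with some frequency below $\eta_{\min}/2$. Every other non-regular cell contains at most $2/\eta_{\min}$ points. The remaining claims follow from the triangle and Markov inequalities. ∎

### C.2 Gaussian matrices

In the eigenbasis of $\Sigma_n$, the training values of feature $j$ are $\sqrt{\lambda_j}\,\xi_j$, with independent $\xi_j\sim N(0,I_n)$. Put
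$$G=\sum_j\lambda_j\xi_j\xi_j^\top,\qquad H=\sum_j\lambda_j^2\xi_j\xi_j^\top,\qquad \Xi_l=(\xi_1,\dots,\xi_l).$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto vectors that are constant on each cell-label group. Its rank is at most $KM_n$, and it is independent of the $\xi_j$.

We use three standard facts (see Vershynin, 2018).

- **(G1)** For $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$.
- **(G2)** For fixed summable weights $w_j\ge0$, with high probability,
$$\Big\|\sum_jw_j(\xi_j\xi_j^\top-I)\Big\|_{\rm op}\le c_0\Big(\sqrt{n\textstyle\sum_jw_j^2}+n\max_jw_j\Big),$$
where $c_0$ is absolute. This is Bernstein's inequality on a $1/4$-net of the sphere.
- **(G3)** For at most $n$ i.i.d. points, the counts in a class of sets of VC dimension $O(k)$ deviate uniformly from their means by $O_P(\sqrt{nk})$.

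**Lemma C.2.** *There is an absolute constant $c_1$ such that, for any spectrum, with high probability,*
$$|(G-T_{4n}I)h|^2\le c_1n\,h^\top Hh\qquad\text{for all }h\in\mathbb R^n.$$

*Proof.* By (G1), the $n$ singular values of $\Xi_{4n}$ lie in $[\sqrt n/2,4\sqrt n]$. Hence
$$\Big|\sum_{j\le4n}\lambda_j\xi_j\xi_j^\top h\Big|^2\le16n\,h^\top Hh.$$
Put $\lambda=\lambda_{4n+1}$ and $V=\sum_{j>4n}\lambda_j^2$. By (G2), the remaining part of $(G-T_{4n}I)h$ has squared norm at most $2c_0^2n(V+n\lambda^2)|h|^2$.

The first $4n$ terms of $H$ give $H\succeq(n\lambda^2/4)I$. Applying (G2) to the other terms gives
$$H\succeq\big(V-c_0\sqrt{n\lambda^2V}-c_0n\lambda^2\big)I\succeq\big(V/2-(c_0^2+c_0)n\lambda^2\big)I.$$
A suitable fixed convex combination of these bounds shows that $H$ dominates a positive constant times $(V+n\lambda^2)I$. ∎

### C.3 Comparison with orthogonal features

We first check that (1) has a minimizer. On a sublevel set, $W$ is bounded and can be restricted to the span of the data. In each retained cell, the offsets of the observed labels are within a bounded distance of the largest offset, which we may set to zero. Offsets of unobserved labels have no effect below a bounded level. Compactness now applies.

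For the ACS loss, $r_A$ is bounded as well. It is bounded below because of $\psi$, and above because the cell contains two distinct labels.

Let $g_i$ be the fitted scores. Optimality gives vectors $\alpha_i=p_i(\mathbf e_{y_i}-\mu_i)$ such that
$$p_i\in-\partial\phi(\Delta_{y_i}(g_i)),\qquad W=\sum_i\alpha_iz_i^\top,\qquad\sum_{i\in A}\alpha_i=0. \tag{3}$$
Here $\mu_i$ is a probability vector on the highest-scoring rivals of $y_i$. Set $\alpha_i=0$ in omitted cells, and stack the vectors into $\alpha\in\mathbb R^{n\times K}$. For any $\tau\ge0$,
$$g_i=b_{A(x_i)}+\tau\alpha_i+\omega_i,\qquad\omega:=(G-\tau I)\alpha,\qquad\mathbb E_z|Wz|^2=\operatorname{tr}(\alpha^\top H\alpha). \tag{4}$$
When $\tau>0$, it follows that $\alpha_i=f(b_{A(x_i)}+\omega_i,y_i)$ in retained cells.

For $\tau>0$, the *reference solution*, marked by $\circ$, solves the same problem with $G$ replaced by $\tau I$. Thus
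$$\alpha_i^\circ=f(b^\circ_{A(x_i)},y_i),\qquad\hat\eta_A^\top Q(b_A^\circ)=0,\qquad\Pi\alpha^\circ=\alpha^\circ.$$

**Lemma C.3.** *Uniformly in $\tau>0$, the ratio $\|\alpha^\circ\|^2/(a_*^2n)$ is $O_P(1)$ and is bounded below by a positive constant with high probability.*

*Proof.* Proposition B.1(iii) and (iv) give $a_y\le Ka_*/\hat\eta_{A,y}$ for each observed label. Hence
$$\|\alpha^\circ\|^2\le2K^2a_*^2\sum_{A,y:\,n_{A,y}>0}\frac{n_A^2}{n_{A,y}}.$$
Given $n_A$, the binomial count $N=n_{A,y}$ satisfies
$$\mathbb E[N^{-1};N>0]\le2\,\mathbb E[(N+1)^{-1}]\le\frac2{(n_A+1)\eta_{\min}}.$$
This proves the upper bound. In a regular cell, at least a fraction $\eta_{\min}/2$ of the points have force at least $a_*/2$. This proves the lower bound. ∎

The next lemma allows shifted losses, for use with the ACS loss. A subscript $A$ restricts a norm or inner product to the points of that cell.

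**Lemma C.4.** *Suppose the fitted and reference solutions use the losses $\phi(\cdot-r)$ and $\phi(\cdot-r^\circ)$ in a retained cell $A$. Then*
$$\tau\|\alpha-\alpha^\circ\|_A^2+D_A+\langle\alpha-\alpha^\circ,\omega\rangle_A\le(r-r^\circ)\sum_{i\in A}(p_i-p_i^\circ), \tag{5}$$
*where*
$$D_A=\sum_{i\in A}\sum_{v\ne y_i}Q_{y_iv}(b_A^\circ)\Big(\max_{w\ne y_i}g_{iw}-g_{iv}\Big)\ge0.$$

*Proof.* Write $\Delta_i,\Delta_i^\circ$ for the two margins, and $D_i$ for the contribution of point $i$ to $D_A$. We have
$$\langle\alpha_i,g_i\rangle=p_i\Delta_i,\qquad\langle\alpha_i,g_i^\circ\rangle\ge p_i\Delta_i^\circ,$$
$$\langle\alpha_i^\circ,g_i^\circ\rangle=p_i^\circ\Delta_i^\circ,\qquad\langle\alpha_i^\circ,g_i\rangle=p_i^\circ\Delta_i+D_i.$$
These relations and monotonicity of $\partial\phi$ give
$$\langle\alpha_i^\circ-\alpha_i,g_i-g_i^\circ\rangle\ge D_i+(p_i^\circ-p_i)(\Delta_i-\Delta_i^\circ)\ge D_i+(p_i^\circ-p_i)(r-r^\circ).$$
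Sum over the cell and substitute (4). The offsets cancel by (3). ∎

**Normalization.** Given $\tau>0$, divide the scores by $\tau a_*$, the forces by $a_*$, and the eigenvalues by $\tau$. Replace $\phi(s)$ by $\phi(\tau a_*s)/(\tau a_*^2)$. This preserves (2)–(5), the predicted labels and $\pi$, and it makes $\tau=a_*=1$. The lemmas above do not involve the Lipschitz constant of $\phi$.

## D Proofs of Theorems and Corollaries

### D.1 Proof of Theorem 6.1

Write $k=k_n$ and $\varepsilon=\varepsilon_n$. Normalize so that $\tau=T_k=a_*=1$, which gives $\lambda_{k+1}=1/\rho_k$. The symbol $\lesssim$ denotes an inequality that holds with high probability, up to an $O_P(1)$ factor independent of $C_n$.

**Step 1: an energy inequality.** Let $G_2=\sum_{j>k}\lambda_j\xi_j\xi_j^\top$ and $U=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\,\Xi_k^\top\alpha$. Then
$$\omega=\Xi_kU+(G_2-I)\alpha,\qquad\langle\alpha,\Xi_kU\rangle\ge0.$$
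By (G1) and (G2),
$$\|G_2-I\|_{\rm op}\lesssim\varepsilon,\qquad\|\Pi\Xi_k\|_{\rm op}\lesssim\varepsilon\sqrt n.$$
Put $d=\|\alpha-\alpha^\circ\|/\sqrt n$, $s=\|U\|$ and $D=\sum_AD_A/n$. Since $\Pi\alpha^\circ=\alpha^\circ$, Lemma C.3 gives $|\langle\alpha^\circ,\Xi_kU\rangle|\lesssim n\varepsilon s$.

Summing (5) with zero shifts now yields $d^2+D\lesssim\varepsilon s+\varepsilon d(1+d)$. Because $\varepsilon\to0$,
$$d^2+D\lesssim\varepsilon(s+\varepsilon). \tag{6}$$

**Step 2: ties control $U$.** Fix $\delta$ with $\Pr(\eta^*\le1/2-2\delta)>0$. By Lemma C.1, the $\delta$-low cells contain a fixed positive fraction of the sample with high probability.

Pair the points within every cell-label group in order of their indices, leaving at most one unpaired. Let $\zeta_i$ be row $i$ of $\Xi_k$. Over the pairs $(i,i')$, the differences $\zeta_i-\zeta_{i'}$ are independent $N(0,2I_k)$ vectors. Applying (G3) to slabs gives, for fixed $\nu>0$,
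$$\sup_{|h|=1}\#\{(i,i'):|\langle h,\zeta_i-\zeta_{i'}\rangle|\le\nu\}\le\nu n+o_P(n). \tag{7}$$

Assume $s>0$. The columns $U_v$ sum to zero. In each $\delta$-low cell, the graph of Proposition B.1(iv) for $Q(b_A^\circ)$ is connected. It therefore has an edge $\{v,w\}$ with $|U_v-U_w|\ge s/K^2$. Choose such an edge and a witness, and select the pairs in that cell whose label is the witness.

Each such cell supplies at least $\eta_{\min}n_A/6$ pairs. So at least $c_2n$ pairs are selected, for a constant $c_2>0$. There are fewer than $K^2$ possible edges. Taking $\nu=c_2/(4K^2)$ in (7) gives
$$ns\lesssim\sum_{\text{selected}}|\langle U_v-U_w,\zeta_i-\zeta_{i'}\rangle|.$$

We now bound this sum from above. The two rates that witness an edge are at least $\delta/(2K)$. Hence the sum of $|g_{iv}-g_{iw}|$ over the selected points is $\lesssim nD$. The two points of a pair have the same offset and the same reference force. Subtracting their equations (4) therefore gives
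$$\sum_{\text{selected}}|\langle U_v-U_w,\zeta_i-\zeta_{i'}\rangle|\lesssim n\big(D+d+\varepsilon(1+d)\big).$$
So $s\lesssim D+d+\varepsilon$, which also holds if $s=0$.

Combining this with (6) gives $s\lesssim\varepsilon s+\sqrt{\varepsilon s}+\varepsilon$, and hence $s\lesssim\varepsilon$. Consequently,
$$d\lesssim\varepsilon,\qquad\|\omega\|\lesssim\varepsilon\sqrt n,\qquad\mathbb E_z|Wz|^2\le s^2+\lambda_{k+1}\|G_2\|_{\rm op}\|\alpha\|^2\lesssim\varepsilon^2. \tag{8}$$

**Step 3: test points.** In a retained cell, $\sum_{i\in A}f(b_A+\omega_i,y_i)=0$. Since $f$ is 1-Lipschitz,
$$|\hat\eta_A^\top Q(b_A+Wz)|\le|Wz|+\frac1{n_A}\sum_{i\in A}|\omega_i|. \tag{9}$$
By Proposition 4.1, $\|\pi(b_A+Wz)-\hat\eta_A\|_1$ is at most $2K^{3/2}$ times the right side.

Average over $z$, and over retained cells with weights $n_A/n$. By (8), the result is $\lesssim\varepsilon$. The distance is always at most 2, so Lemma C.1 lets us pass to population weights and replace $\hat\eta_{A(x)}$ by $\eta(x)$. This proves the first bound.

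Finally, $\hat y$ maximizes $\pi(\hat g)$. Our decisions, with or without abstention, are therefore optimal for the label distribution $\pi(\hat g)$. Both target losses take values in $[0,1]$, so each conditional excess risk is at most $\|\pi(\hat g)-\eta\|_1$. ∎

### D.2 Proof of Theorem 5.1 and Corollary 6.2

Theorem 6.1 shows that statement 1 implies statement 2. Statement 2 implies statement 3 on any positive-probability subset of $S$ where the gap between the two largest class probabilities is bounded below.

Assume statement 3. Choose $\delta$ so that $m:=\Pr(x\in S',\ \eta^*\le1/2-2\delta)>0$. Use (4) with $\tau=T_{4n}$, which may for now be zero. Put $\sigma^2=\mathbb E_z|Wz|^2$. By Lemma C.2, with high probability,
$$\|\omega\|^2\le c_1n\sigma^2. \tag{10}$$

**Step 1: the offsets dominate the test noise.** Write $\operatorname{osc}(b)=\max_yb_y-\min_yb_y$. The coordinates of $Wz$ sum to zero. For each class $t$, there is therefore a class $v$ such that $(Wz)_v-(Wz)_t$ has variance at least $\sigma^2/K$.

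Fix $B>0$, and consider a retained cell with $\operatorname{osc}(b_A)\le B\sigma$. Any given class fails to be predicted there with probability at least $\Phi(-B\sqrt K)$, where $\Phi$ is the standard normal distribution function. When $\sigma=0$, this follows from random tie-breaking.

Statement 3 and Lemma C.1 now imply that, with high probability, the $\delta$-low cells with $\operatorname{osc}(b_A)>B\sigma$ contain at least $mn/2$ points. Hence
$$\sum_{A\ \delta\text{-low}}n_A\operatorname{osc}(b_A)>\tfrac12mnB\sigma. \tag{11}$$

**Step 2: an upper bound on the offsets.** Let $A$ be $\delta$-low, and order the coordinates of $b=b_A$ decreasingly. Then
$$-\sum_y\hat\eta_{A,y}\Delta_y(b)=(1-2\hat\eta_{A,1})(b_1-b_2)+\sum_{y\ge2}\hat\eta_{A,y}(b_2-b_y)\ge\delta\operatorname{osc}(b).$$
Each margin is $\sqrt2$-Lipschitz in the scores. So the fitted margins $\Delta_i$ satisfy
$$\sum_{i\in A}\Delta_i\le-\delta n_A\operatorname{osc}(b_A)+\sqrt2\sum_{i\in A}(\tau|\alpha_i|+|\omega_i|).$$
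Convexity gives $p_i\Delta_i\le|\phi'(0)|\Delta_i$. By (3) and (4),
$$|\phi'(0)|\sum_{i\in A}\Delta_i\ge\sum_{i\in A}\langle\alpha_i,\tau\alpha_i+\omega_i\rangle\ge-\sqrt2L\sum_{i\in A}|\omega_i|.$$
Combine the last two inequalities, sum over the $\delta$-low cells, and apply (10). For a constant $c_3$ independent of $B$,
$$\sum_{A\ \delta\text{-low}}n_A\operatorname{osc}(b_A)\le c_3\big(\tau\sqrt n\,\|\alpha\|+n\sigma\big).$$
Since $B$ in (11) is arbitrary, for every fixed $B'$ we have, with high probability,
$$B'\sigma<\tau\|\alpha\|/\sqrt n. \tag{12}$$
The inequality is strict, so $T_{4n}>0$ for all large $n$.

**Step 3: the dual variables approach the reference.** Normalize so that $\tau=T_{4n}=a_*=1$. This preserves (10) and (12). Summing (5) gives
$$\|\alpha-\alpha^\circ\|\le\|\omega\|\le\sqrt{c_1n}\,\sigma.$$
By (12) and Lemma C.3,
$$(B'-\sqrt{c_1})\sigma\le\|\alpha^\circ\|/\sqrt n=O_P(1).$$
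Thus $\sigma=o_P(1)$ and $\|\alpha-\alpha^\circ\|=o_P(\sqrt n)$.

**Step 4: the spectrum is benign.** Fix $\vartheta\in(0,1)$ and let $l=\lceil\vartheta n\rceil$. The range of $\Pi$ has dimension $o(n)$. By (G1), with high probability, $\|\Xi_l\|_{\rm op}\le3\sqrt n$ and $|\Xi_l^\top h|\ge\sqrt l\,|h|/2$ for every $h$ in that range. Lemma C.3 then gives
$$\|\Xi_l^\top\alpha\|\ge\tfrac12\sqrt l\,\|\alpha^\circ\|-3\sqrt n\,\|\alpha-\alpha^\circ\|\ge c_4\sqrt\vartheta\,n$$
with high probability, for a constant $c_4>0$.

By (4), $\sigma\ge\lambda_l\|\Xi_l^\top\alpha\|$. Hence the deterministic ratio $n\lambda_l/T_{4n}$ tends to zero, and so $\rho_{l-1}/n\to\infty$. This holds for every fixed $\vartheta$. Letting $\vartheta$ decrease to zero slowly enough produces $k_n=o(n)$ with $\rho_{k_n}/n\to\infty$. This proves Theorem 5.1.

For Corollary 6.2, sufficiency is Theorem 6.1. For necessity, choose $\gamma>0$ and a positive-probability set $S'\subseteq S$ on which $\eta^*$ exceeds both $1-c$ and every other class probability by at least $\gamma$. With any rejector, the expected excess abstention risk is at least $\gamma\Pr(x\in S',\ \hat y\ne y^*(x))$. Consistency therefore implies statement 3. ∎

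### D.3 Proof of Theorem 7.1

Here $\tau$ is fixed, and constants may depend on it. Conditions (3) hold with the loss $\phi(\cdot-r_A)$ in cell $A$. In addition,
$$\bar p_A:=\frac1{n_A}\sum_{i\in A}p_i\in-\partial\psi(r_A). \tag{13}$$

**The predictor.** Take as reference the ACS solution with $G=\tau I$. By (13) and convexity of $\psi$, the right side of (5) is non-positive. Also $\|\alpha^\circ\|^2\le2L^2n$.

In regular cells, the mean reference force is bounded below by a positive constant. For $r_A^\circ\ge0$ this follows from Proposition B.1(iii), and for $r_A^\circ<0$ from (13). By Proposition B.1(i) and (iv), every $a_y^\circ$ is at least $1/K$ times this mean. Steps 1 and 2 of Appendix D.1 therefore apply with different constants and give (8).

Use the shifted loss $\phi(\cdot-r_{A(x)})$ to define the forces at a test point. By (8), Lemma C.1 and the Lipschitz property of $f$, these forces differ from the reference forces of the cell by $o_P(1)$. In particular, they are bounded below with high probability. Inequality (9), with a factor $1/\tau$, and Proposition B.1(ii) now prove part 1 as before.

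**The rejector.** Now take as reference the unshifted CS solution with $G=\tau I$. Let $F_A$ be its mean force in cell $A$. Fix $\gamma'>0$, and suppose that one of the following holds:

- $F_A<|\psi'(0)|-\gamma'$ and $r_A\le0$;
- $F_A>|\psi'(0)|+\gamma'$ and $r_A>0$.

In either case, (13) gives $r_A(\bar p_A-F_A)\le0$ and $|\bar p_A-F_A|>\gamma'$. By (5),
$$\|\omega\|_A\ge\tau\|\alpha-\alpha^\circ\|_A\ge\tau\gamma'\sqrt{n_A}.$$
By (8) and Lemma C.1, such cells have total probability $o_P(1)$. The rejector thus compares $F_A$ with $|\psi'(0)|$, up to any fixed tolerance.

It remains to evaluate $F=F_A$. Write $q=\hat\eta_A$ and $u=b_A^\circ$, and let $t$ maximize $u$. By Proposition 4.1, $q_t=\max_yq_y$.

**Hinge loss.** For $y\ne t$, the reference margin is at most $2\tau<1$, so $a_y=1$.

If $a_t=1$, then $F=1$, and balance at $t$ gives $q_t\le1/2$.

If $a_t<1$, its margin is at least 1. Hence $u_t-\max_{v\ne t}u_v\ge1-2\tau\ge\tau$. Since $\theta_y\ge u_t-\tau$, every label $y\ne t$ directs all its force against $t$. Balance gives $q_ta_t=1-q_t$, so $F=2(1-q_t)<1$.

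In both cases,
$$F=\min\{1,\ 2(1-q_t)\}.$$
Comparing $F$ with $2c$ is the same as comparing $q_t$ with the optimal threshold $1-c$. Lemma C.1 and part 1 now give part 2.

**Logistic loss.** Suppose $q_t\ge1/2$. A label with force $a$ has margin $\ell(a)=\log((1-a)/a)$. Put
$$P=q_ta_t,\qquad N=\sum_{y\ne t}q_ya_y,\qquad a'=\frac N{1-q_t}.$$
Then $F=P+N$. Balance at $t$ gives $P\le N$, and Proposition B.1 gives $a'\ge a_t\ge F/K$.

Because the forces balance,
$$\sum_yq_ya_y\ell(a_y)=\tau\sum_yq_y|f(u,y)|^2\ge\tau F^2.$$
The function $a\ell(a)$ is concave and $\ell$ is decreasing. Therefore
$$\tau F^2\le P\ell(a_t)+N\ell(a')\le\frac F2\big(\ell(a_t)+\ell(a')\big).$$
Exponentiating gives
$$1-a_t-a'\ge(e^{2\tau F}-1)a_ta'\ge2\tau F^3/K^2.$$
Since $P\le N$ and $q_t\ge1/2$, we also have
$$a_t+a'=\frac P{q_t}+\frac N{1-q_t}\ge\frac F{2q_t(1-q_t)}.$$
Hence
$$F\le2q_t(1-q_t)\big(1-2\tau F^3/K^2\big).$$
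For sufficiently small $\gamma=\gamma(\tau,c,K)>0$, this implies $F<2c(1-c)-\gamma$ whenever $q_t\ge1-c-2\gamma$. Such cells are accepted, apart from a set of probability $o_P(1)$, and Lemma C.1 gives the limit in part 3. Accepting an input with $\eta^*<1-c$ incurs excess risk at least $1-c-\eta^*>0$, which proves the inconsistency. ∎
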